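# Without a Shared Label, Covariate Adjustment Cannot Be Transitive

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that observe different subsets of the outcome labels can reach cyclic causal conclusions when each applies the backdoor adjustment. We ask whether any other adjustment avoids this paradox, requiring only that it be continuous and never contradict strata that all agree. We determine exactly when one does: in each block of the network of studies, some label must be observed by every study. Otherwise all such adjustments fail, even on arbitrarily mild data with one binary covariate. For two-label studies we prove more. Any such adjustment that also ignores irrelevant covariates and has no persistent ties can produce *every* sufficiently small array of estimates, and hence every tournament. We also show that smooth adjustments share the same leading-order paradox, and we characterize all two-label networks of backdoor adjustments by a linear program.

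## 1 Introduction

An adjusted effect summarizes many strata of a population in one number. The weight of each stratum is usually read from the study's own data. Two studies of one population may therefore summarize it differently, and their conclusions need not fit together.

**Omitted Label Contexts.** Mazaheri et al. (2025), building on Mazaheri et al. (2021), consider studies that observe only the units whose outcome lies in a subset of the labels. They exhibit three studies whose backdoor adjustments form a Condorcet cycle. When the covariate distribution is the same in every context, they relate the adjusted probabilities to the linear ordering polytope. They propose its cycle inequalities, the "curl condition," as a consistency check between studies. Two questions remain. Is the paradox a defect of one formula, or of adjustment itself? And which networks of conclusions are possible when omitting labels shifts the covariates?

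**Covariate Adjustment.** Nontransitivity is known for particular methods. Separate propensity score analyses of pairs of treatments can disagree because they target different populations (Lopez and Gutman, 2017; Li and Li, 2019). Pairwise Mantel–Haenszel odds ratios need not multiply consistently (Greenland, 1989). The remedies in these works use information from all groups at once, which a study with omitted labels does not have.

**Impossibility Theorems.** In voting, Arrow (1951) extended Condorcet's example from majority rule to all rules with a few basic properties. McGarvey (1953) showed that majority rule produces every tournament, and Kalai (2004) extended this to a broad class of rules. These theorems concern ordinal ballots. They do not apply to adjustment, where the inputs are cardinal and an average with fixed weights is transitive.

The closest precedents we know concern economic comparisons between two countries or two people. There, transitivity and dominance conflict with any use of weights specific to the pair (van Veelen, 2002; Pattanaik and Xu, 2007; see also Funke et al., 1979). The two-label case of our Theorem 1 is a relative of those results, and we borrow their device of closing a cycle with small dominance steps. To our knowledge, the classification of all designs and the realization of all networks by all methods are new.

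### 1.1 Summary

We treat an adjustment as an arbitrary function of the distribution that a study observes. All results concern these population-level quantities, so larger samples do not remove the paradoxes.

**Contributions.** Our two main results are counterparts of the theorems of Arrow and McGarvey.

Theorem 1 characterizes the collections of studies that admit transitive adjustment. In each block of the network, the studies must share a label. Impossibility holds even if every study uses its own method and omits only one label. Sharing covariate means does not help unless they determine the whole covariate distribution (Corollary 3).

Theorem 4 shows that two-label studies obey no consistency law near zero. Under two further conditions, which the standard methods meet, every sufficiently small array of estimates occurs exactly.

Two more results describe the size of the paradox. Theorem 8 gives its leading term, which is the same for all smooth methods. Theorem 9 gives the exact space of backdoor networks with no assumption on covariate shift. In this generality the curl condition fails.

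**Outline.** Section 2 presents one table on which all the standard adjustments fail. Section 3 defines adjustment methods. Section 4 classifies designs, and Section 5 studies networks of two-label contexts. Section 6 returns to the backdoor adjustment, and Section 7 discusses the consequences.

**Notation.** The treatment is $T\in\{0,1\}$, the label is $Y\in[n]=\{1,\dots,n\}$, and the covariate $X$ takes values in a finite set $\mathcal X$ of *strata*.

- A *context* is a set $S\subseteq[n]$ with $|S|\ge2$. Its *table* is the distribution of $(X,T,Y)$ given $Y\in S$.
- $i\to j$ denotes a study's report that treatment promotes label $i$ relative to label $j$.
- $\mathbb E_m$ and $\operatorname{Cov}_m$ denote mean and covariance under a distribution $m$ on $\mathcal X$.

## 2 One Paradox for Many Adjustments

Each entry below gives the counts (treated, untreated).

| | label 1 | label 2 | label 3 |
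|---|---|---|---|
| $x^{(1)}$ | (2, 1) | (1, 2) | (1, 2) |
| $x^{(2)}$ | (2, 1) | (4, 2) | (2, 4) |
| $x^{(3)}$ | (2, 4) | (1, 2) | (2, 1) |
| $x^{(4)}$ | (1, 2) | (1, 2) | (2, 1) |

In context $\{1,2\}$, the odds ratio is $4$ in the first stratum and $1$ in the others. A method that respects the strata must report $1\to2$.

In context $\{1,3\}$, exchanging the labels only reverses the order of the strata. A method that ignores the names of labels and strata must report zero.

In context $\{2,3\}$, the last two strata are identical. After merging them, exchanging the labels again only permutes the strata. A method that is unaffected by such merging must report zero here too.

Thus labels 1 and 2 each tie with label 3, but not with each other. For the backdoor adjustment, the three effects are $1/15$, $0$ and $0$. The argument used no formula, which suggests studying adjustments through their properties.

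## 3 Adjustment Methods

**Definition (Population).** A population is a distribution of the form
$$
\Pr(x,t,i)\ \propto\ m(x)\exp\!\big(a_i(x)+(t-\tfrac12)\,r_i(x)\big), \tag{1}
$$
where $m$ is a distribution on $\mathcal X$ and $a_i,r_i:\mathcal X\to\mathbb R$. It is *$\varepsilon$-mild* if it has such a representation with all $|a_i(x)|,|r_i(x)|\le\varepsilon$.

Equation 1 covers every distribution in which each nonempty stratum contains all pairs $(t,i)$. The log odds ratio between labels $i$ and $j$ in stratum $x$ is $r_i(x)-r_j(x)$. In an $\varepsilon$-mild population, each $\Pr(t,i\mid x)$ is within a factor $e^{3\varepsilon}$ of $1/(2n)$. Overlap is then nearly perfect, and omitting labels barely shifts the covariates.

**Definition (Method).** A method for a context $S$ assigns to each table real estimates $\varphi^S_{ij}=-\varphi^S_{ji}$, for distinct $i,j\in S$. It reports $i\to j$ when $\varphi^S_{ij}>0$. We use four properties.

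- **(U) Unanimity.** If $r_i\ge r_j$ in every nonempty stratum, strictly in at least one, then $\varphi^S_{ij}>0$.
- **(C) Continuity.** For each fixed $\mathcal X$, the estimates are continuous in $(m,a,r)$, including where some $m(x)=0$.
- **(D) Decisiveness.** For every table and pair $i,j$, there are arbitrarily small $s$ such that adding $s$ to $r_i$ makes $\varphi^S_{ij}\ne0$.
- **(I) Invariance.** The estimates are unchanged by renaming strata, deleting empty strata, or merging two strata of the table with the same conditional distribution of $(T,Y)$.

Unanimity says that the method is not misled by Simpson's paradox. Continuity says, in particular, that a stratum loses its influence as its share of the data vanishes. Invariance says that a covariate of pure noise has no effect. Under (I), the estimates depend only on the joint law of $(a_i,r_i)_{i\in S}$ under $m$.

**Observation.** In two-label contexts, all four properties hold for the backdoor adjustment (the common limit of inverse probability weighting and doubly robust estimation), the effect on the treated, overlap weighting, the log Mantel–Haenszel odds ratio, and logistic regression with an intercept for each stratum.

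These methods are continuous and invariant. Each has the sign of $\sum_x h(x)\Delta(x)$, where $\Delta(x)$ is the determinant of the $2\times2$ table in a nonempty stratum and $h(x)$ is a positive rational function of its cells. For logistic regression, this sum is the profile score at zero. This gives (U). The sum is analytic in the shift $s$ and positive for large $s$, which gives (D).

## 4 Networks of Contexts

**Definition (Design).** A design is a family of contexts, with one study for each. Its *comparison graph* joins two labels when some context contains both. A *block* of this graph is a maximal 2-connected subgraph or a bridge.

Each context is a clique of the comparison graph, so its edges lie in a single block.

**Definition (Anchor).** An anchor of a block is a label that belongs to every context in that block.

**Definition (Transitivity).** The reports are transitive if the following holds for all distinct labels $i_0,\dots,i_\ell$ with $\ell\ge1$. Whenever each of $i_0\to i_1,\ \dots,\ i_{\ell-1}\to i_\ell$ is reported by some study, every study containing $i_0$ and $i_\ell$ reports $i_0\to i_\ell$.

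**Theorem 1.** *Fix a design.*

*(a) If every block has an anchor, there are methods satisfying (U), (C), (D) and (I) whose reports are transitive on every population.*

*(b) Suppose some block has no anchor. Let the studies use any methods satisfying (U) and (C), and let $\varepsilon>0$. Then transitivity fails on an $\varepsilon$-mild population with two strata. If the methods also satisfy (D), the population can be chosen so that the reports contain a directed cycle.*

A directed cycle of length two consists of two studies that contradict each other. Part (b) applies, for example, to the design of all $k$-label contexts for every $2\le k\le n-1$.

Neither hypothesis of (b) can be dropped. The unadjusted log odds ratio is continuous and transitive. The unweighted average of $r_i-r_j$ over nonempty strata is unanimous and transitive.

### 4.1 Anchors can Enforce Transitivity

Part (a) is the familiar idea of standardizing to a common reference group.

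**Proof of Theorem 1(a).** In a block with anchor $o$, let every study use
$$
\varphi^S_{ij}=\sum_x\Pr(x\mid Y=o)\,\big(r_i(x)-r_j(x)\big).
$$
This is a function of the table of $S$ because $o\in S$, and it has all four properties. Within a block, every estimate is a difference of the same scores. The path and closing edge in the definition of transitivity form a cycle or a single edge, so they lie in one block. ∎

### 4.2 Transitivity Requires Anchors

We will show that transitivity forces distant studies to agree. Their common verdict can then depend only on labels that all of them observe.

Take $\mathcal X=\{+,-\}$. Call $b\in\mathbb R^n$ *admissible* if $\max_l b_l-\min_l b_l\le\varepsilon$. For admissible $b$ and $W\subseteq[n]$, let $\Pi(b,W)$ be the population with
$$
\frac{m(+)}{m(-)}=e^{b_1},\qquad a_l(+)=b_l-b_1,\qquad a_l(-)=0,\qquad
r_l(\pm)=\begin{cases}\pm\varepsilon/2& l\in W,\\ 0& l\notin W.\end{cases}
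$$
This population is $\varepsilon$-mild. The factor $m(x)e^{a_l(x)}$ is proportional to $e^{b_l}$ in stratum $+$ and to $1$ in stratum $-$. Hence the table of $S$ depends only on $(b_l)_{l\in S}$ and $W\cap S$.

An *$S$–$S'$ path* is a path in the comparison graph that meets $S$ exactly in its first vertex and $S'$ exactly in its last. A single vertex of $S\cap S'$ is such a path.

**Lemma 2.** *Suppose that methods satisfying (U) and (C) are transitive on all $\varepsilon$-mild populations with two strata. Let $P$, from $i$ to $i'$, and $Q$, from $j$ to $j'$, be $S$–$S'$ paths with $P\subseteq W$ and $Q\cap W=\emptyset$. Then on every $\Pi(b,W)$, study $S$ reports $i\to j$ if and only if study $S'$ reports $i'\to j'$.*

**Proof.** Suppose $S$ reports $i\to j$. For each $l\in P$, subtract from $r_l$ a small $\sigma>0$ times the distance along $P$ from $l$ to $i'$. For each $l\in Q$, add $\sigma$ times the distance along $Q$ from $l$ to $j'$.

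For small $\sigma$ the population remains $\varepsilon$-mild, and $S$ still reports $i\to j$ by (C). Applying (U) to the edges of the two paths gives the chain of reports
$$
i'\to\cdots\to i\to j\to\cdots\to j'.
$$
By transitivity, $S'$ reports $i'\to j'$. The perturbation did not change the table of $S'$, so this report also holds on $\Pi(b,W)$. The converse follows by exchanging $S$ and $S'$. ∎

**Proof of Theorem 1(b).** Assume that transitivity holds on all $\varepsilon$-mild populations with two strata. In a block with no anchor, choose a minimal family of contexts $S_1,\dots,S_k$ with empty intersection. Then $k\ge2$. We will find a context $S$, a set $W$, and labels $i\in S\cap W$ and $j\in S\setminus W$ such that
$$
E=\{b\text{ admissible}: S\text{ reports }i\to j\text{ on }\Pi(b,W)\}
$$
has the following property:
$$
\text{for each }h\in[k],\text{ membership in }E\text{ depends only on }(b_l)_{l\in S_h}. \tag{2}
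$$

*Case $k=2$.* The block has at least four labels, so it is 2-connected. By Menger's theorem it contains two disjoint $S_1$–$S_2$ paths $P$ and $Q$. Take $S=S_1$ and $W=P$, and let $i,j$ be the first vertices of the paths. Property (2) is immediate for $h=1$ and follows from Lemma 2 for $h=2$.

*Case $k\ge3$.* By minimality, for each $h$ there is a label $l_h$ that lies in every member of the family except $S_h$. The labels $l_1,l_2,l_3$ are distinct and pairwise adjacent. Take $S=S_3$, $i=l_1$, $j=l_2$ and $W=\{l_1\}$. Property (2) is immediate for $h=3$. For the other values of $h$, apply Lemma 2 with $S'=S_h$ as follows.

- For $h\ge4$, use $P=(l_1)$ and $Q=(l_2)$.
- For $h=2$, use $P=(l_1)$ and $Q=(l_2,l_3)$.
- For $h=1$, use $P=(l_1,l_3)$ and $Q=(l_2)$, with $W$ replaced by $\{l_1,l_3\}$. This replacement leaves $E$ unchanged because $l_3\notin S_3$.

Every label is missing from some $S_h$. By (2), two admissible vectors that differ in one coordinate are therefore both in $E$ or both outside it. For any positive integer $L$, we can pass from $-L\varepsilon(1,\dots,1)$ to $L\varepsilon(1,\dots,1)$ through admissible vectors by raising the coordinates by $\varepsilon$ in turn. So these two vectors are both in $E$ or both outside it.

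As $L\to\infty$, the first vector concentrates $m$ on stratum $-$, where $r_i<r_j$. The second concentrates $m$ on stratum $+$, where $r_i>r_j$. By (U) and (C), for large $L$ we have $\varphi^S_{ij}<0$ at the first vector and $\varphi^S_{ij}>0$ at the second. This is a contradiction.

Now assume (D) as well. The argument used only populations with all cells positive. It used only three facts about a report $i\to j$: it is an open condition on the study's table, it holds if $\varphi_{ij}>0$, and it fails if $\varphi_{ij}<0$. Write $i\Rightarrow j$ when $\varphi_{ij}\ge0$ throughout a neighborhood of the study's table. This relation shares all three facts.

Running the argument with $\Rightarrow$ and $\varepsilon/2$ gives a population with $i_0\Rightarrow\cdots\Rightarrow i_\ell$ and a study $S\ni i_0,i_\ell$ for which $i_0\Rightarrow i_\ell$ fails. An arbitrarily small perturbation makes $\varphi^S_{i_0i_\ell}<0$. By (D), successively smaller perturbations make the $\ell$ estimates along the chain nonzero, and hence positive. The resulting population is $\varepsilon$-mild and has a directed cycle. ∎

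### 4.3 Summaries cannot Replace Anchors

One might try to coordinate the studies by publishing covariate means for the full population.

**Corollary 3.** *Fix a design with an unanchored block, a set $\mathcal X$, and functions $f_1,\dots,f_q$ on $\mathcal X$. Allow every method to use the population means $\mathbb E f_h(X)$, and require (U) and (C) among the populations with any given values of these means. Transitive methods exist if and only if $1,f_1,\dots,f_q$ span all functions on $\mathcal X$.*

In particular, $d$ binary covariates require $2^d-1$ shared means.

**Proof.** If the functions span, the means determine $\Pr(x)$, and every study can use $\sum_x\Pr(x)(r_i(x)-r_j(x))$.

Otherwise some nonzero signed measure annihilates $1,f_1,\dots,f_q$. Its normalized positive and negative parts $\nu_+$ and $\nu_-$ have disjoint supports and give each $f_h$ the same mean. Turn each two-stratum population into a population on $\mathcal X$ by spreading stratum $\pm$ according to $\nu_\pm$. All the resulting populations have the same published means. The methods thus induce methods on two-stratum tables satisfying (U) and (C), and Theorem 1(b) applies. ∎

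## 5 Networks of Two-Label Contexts

Now let every pair $i<j$ be studied with the same two-label method $\varphi$, with $i$ as its first label. Write $\varphi_{ij}$ for the resulting estimate.

**Theorem 4.** *Let $\varphi$ satisfy (U), (C), (D) and (I). For every $n\ge2$ and $\varepsilon>0$ there is an $\eta>0$ with the following property. For every array $(z_{ij})_{i<j}$ with all $|z_{ij}|\le\eta$, some $\varepsilon$-mild population has*
$$
\varphi_{ij}=z_{ij}\qquad\text{for all }i<j.
$$
*At most $n^2$ binary covariates are needed. In particular, the reports can form any tournament.*

Randomizing the treatment does not prevent this. Add one label that no study observes, and choose its masses so that both arms have the same total in every stratum. Then $\Pr(T=1\mid x)=1/2$ for all $x$, and no table has changed.

McGarvey's construction cancels unwanted votes against each other. We cannot do this, since $\varphi$ need not be additive, monotone or differentiable. We instead find a small change to one label that reverses one report. We then make that change without altering what the studies of the remaining labels observe.

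### 5.1 One Label can Reverse a Report

Fix $n\ge2$ and $\delta>0$. For $z\in(e^{-\delta},e^{\delta})$, let $K_z$ be the distribution of $\xi\in\{\pm1\}$ with $\mathbb E\,e^{\delta\xi}=z$. It is positive and affine in $z$. Choose $\lambda\in(0,\delta)$ so small that, with $J=[e^{-\lambda},e^{\lambda}]$,
$$
K_z(\xi)\ge(1-1/n)\,K_{z'}(\xi)\qquad\text{for all }z,z'\in J\text{ and }\xi=\pm1. \tag{3}
$$

Let $\gamma=(1-e^{-\lambda})/2$. For $p,q\in[0,1]$, define two distributions of $(\alpha,\beta)\in\{\pm1\}^2$:

| $(\alpha,\beta)$ | $(+,-)$ | $(-,+)$ | $(+,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $A_p$ | $\gamma p$ | $\gamma(1-p)$ | $\frac12-\gamma p$ | $\frac12-\gamma(1-p)$ |
| $B_q$ | $\gamma q$ | $\gamma(1-q)$ | $\frac12-\gamma(1-q)$ | $\frac12-\gamma q$ |

The essential feature is that $\alpha$ is uniform under every $A_p$ and $\beta$ is uniform under every $B_q$.

Call $(p,q)\in(0,1)^2$ *close* if $q/p$ and $(1-q)/(1-p)$ lie in $J$. By the choice of $\gamma$, the ratio $B_q/A_p$ then lies in $J$ in all four cells. For close $(p,q)$ and $s\in\mathbb R$, let $M_s(p,q)$ be the two-label table on strata $(\alpha,\beta,\xi)$ given by
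$$
m=A_p(\alpha,\beta)\,K_{B_q/A_p}(\xi),\qquad (a_1,r_1)=(0,\ \delta\alpha+s),\qquad (a_2,r_2)=(\delta\xi,\ \delta\beta), \tag{4}
$$
where the ratio is evaluated at $(\alpha,\beta)$.

Multiplying $m$ by $e^{\delta\xi}$ and subtracting $\delta\xi$ from $a_1$ and $a_2$ leaves the table unchanged. Under the distribution $K_z(\xi)e^{\delta\xi}/z$, the mean of $e^{-\delta\xi}$ is $1/z$. After renaming $\xi$ as $-\xi$, the same table therefore has the representation
$$
m=B_q(\alpha,\beta)\,K_{A_p/B_q}(\xi),\qquad (a_1,r_1)=(\delta\xi,\ \delta\alpha+s),\qquad (a_2,r_2)=(0,\ \delta\beta). \tag{5}
$$

**Lemma 5.** *There are $s\in[-\delta,\delta]$ and close pairs $(p,q)$ and $(p',q')$, with $p=p'$ or $q=q'$, such that*
$$
\varphi(M_s(p,q))<0<\varphi(M_s(p',q')).
$$

**Proof.** When $p=q$, the ratio $B_q/A_p$ equals $1$ on the cells with $\alpha\neq\beta$. So $M_0(p,p)$ extends continuously to $p\in[0,1]$. At $p=1$ the cell $(-,+)$ is empty and $(+,-)$ is not, so $\varphi>0$ by (U). Likewise $\varphi<0$ at $p=0$. By (C), these signs persist near the endpoints.

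Choose $0<p_0<\dots<p_L<1$ with consecutive values close and $\varphi(M_0(p_0,p_0))<0<\varphi(M_0(p_L,p_L))$. Consider the sequence
$$
(p_0,p_0),\ (p_0,p_1),\ (p_1,p_1),\ (p_1,p_2),\ \dots,\ (p_L,p_L).
$$
For each member, the set of $s$ with $\varphi(M_s)=0$ is closed and nowhere dense, by (C) and (D). Choose a small $s$ that avoids these finitely many sets and preserves the two end signs. Some step of the sequence goes from negative to positive. ∎

### 5.2 Reversals can be Hidden

The next lemma lets each of $n-1$ labels choose its own value of $q$, while their joint law reveals nothing about these choices. Its proof is in Appendix A.

**Lemma 6.** *Let $A$ be a positive distribution of $(\alpha,\beta)$. Let $B^{(2)},\dots,B^{(n)}$ be distributions under which $\beta$ is uniform, with all ratios $B^{(j)}/A$ in $J$. There is a distribution of $(\alpha,\beta,\xi_2,\dots,\xi_n)$, continuous in the $B^{(j)}$, such that:*

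*(i) each $(\alpha,\beta,\xi_j)$ has law $A(\alpha,\beta)K_{B^{(j)}/A}(\xi_j)$;*

*(ii) given $\beta$, the $\xi_j$ are independent with law $K_{\bar z(\beta)}$, where $\bar z(\beta)=1/(2A(\beta))$ and $A(\beta)$ is the marginal of $A$.*

We use it to build a cube of populations with one coordinate for each study.

**Lemma 7.** *Let $\varphi$ satisfy the four properties, and let $n\ge1$ and $\varepsilon>0$. There are a set of at most $2^{n^2}$ strata, functions $a_i,r_i$ bounded by $\varepsilon$, and distributions $m_u$ continuous in $u\in[0,1]^{\binom n2}$, such that*
$$
\varphi_{ij}<0\text{ whenever }u_{ij}=0,\qquad \varphi_{ij}>0\text{ whenever }u_{ij}=1.
$$

**Proof.** We induct on $n$, for all methods and all $\varepsilon$ at once. For $n=1$, one stratum suffices. Let $n\ge2$, put $\delta=\varepsilon/4$, and apply Lemma 5.

For two-label tables $M$ and $M'$, let $M\otimes M'$ be the table on pairs of strata that is proportional to $M(x,t,y)M'(x',t,y)$. In terms of Equation 1, the masses multiply and the functions $a$ and $r$ add.

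Suppose first that $p=p'$ in Lemma 5.

*Step 1: the studies that contain label 1.* For $j\ge2$, let $q_j=(1-u_{1j})q+u_{1j}q'$. The pair $(p,q_j)$ is close because $J$ is an interval. Apply Lemma 6 with $A=A_p$ and $B^{(j)}=B_{q_j}$, and set
$$
(a_1,r_1)=(0,\ \delta\alpha+s),\qquad (a_j,r_j)=(\delta\xi_j,\ \delta\beta)\quad(j\ge2).
$$
Call this the outer population. By (i), its table for $\{1,j\}$ becomes $M_s(p,q_j)$ after merging strata. By (ii), its tables for the pairs $2\le j<k$ all become one table $N$, which does not depend on $u$. The two labels of $N$ have the same function $r$.

*Step 2: the remaining studies.* Define a new method by
$$
\varphi'(M')=\varphi(N\otimes M').
$$
It inherits (C), (D) and (I) from $\varphi$. It also inherits (U), because multiplying by $N$ changes no stratum's odds ratio. Apply the inductive hypothesis to $\varphi'$ and the labels $2,\dots,n$, with a bound $\varepsilon'\le\varepsilon/2$ to be fixed below. This gives an inner population $(m',a',r')$, indexed by the coordinates $u_{jk}$ with $2\le j<k$. Put $a'_1=r'_1=0$.

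*Step 3: combining the two.* Take the product of the outer and inner strata, multiply the masses, and use the functions $a_i+a_i'$ and $r_i+r_i'$. These are bounded by $2\delta+\varepsilon'\le\varepsilon$. The number of strata is at most $2^{n+1}2^{(n-1)^2}\le2^{n^2}$.

For $2\le j<k$, invariance shows that $\varphi_{jk}$ equals the value of $\varphi'$ on the inner table for $\{j,k\}$. It therefore has the required signs.

For the pair $\{1,j\}$, the estimate is $\varphi(M_s(p,q_j)\otimes M')$, where $M'$ is the inner table for $\{1,j\}$. If $a'=r'=0$, this equals $\varphi(M_s(p,q_j))$ for every $m'$, by (I). After padding with empty strata, $m'$ lies in the compact simplex on $2^{(n-1)^2}$ points. By uniform continuity, for all sufficiently small $\varepsilon'$ the estimate is negative at $q_j=q$ and positive at $q_j=q'$, whatever the inner population is. We fix such an $\varepsilon'$ before invoking the inductive hypothesis.

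If instead $q=q'$ in Lemma 5, use representation (5) and single out label $n$. For $j<n$, let $p_j=(1-u_{jn})p+u_{jn}p'$. Apply Lemma 6 with $\alpha$ and $\beta$ exchanged, with $B_q$ in the role of $A$ and the $A_{p_j}$ in the role of the $B^{(j)}$. This is allowed because $\alpha$ is uniform under every $A_{p_j}$ and $J$ is closed under reciprocals. Set $(a_n,r_n)=(0,\delta\beta)$ and $(a_j,r_j)=(\delta\xi_j,\delta\alpha+s)$. The table for $\{j,n\}$ becomes $M_s(p_j,q)$, and the other tables again become one table $N$ with equal functions $r$. Steps 2 and 3 apply unchanged to the labels $1,\dots,n-1$. ∎

We finish with the Poincaré–Miranda theorem (see Kulpa, 1997). It states that a continuous map $F:[0,1]^d\to\mathbb R^d$ has a zero if, for each coordinate $e$, we have $F_e\le0$ on the face $u_e=0$ and $F_e\ge0$ on the face $u_e=1$.

**Proof of Theorem 4.** Take the cube from Lemma 7. Let $\eta$ be the minimum of $|\varphi_{ij}|$ over all pairs $i<j$ and all $u$ with $u_{ij}\in\{0,1\}$. By compactness, $\eta>0$. If all $|z_{ij}|\le\eta$, the Poincaré–Miranda theorem applies to $F_{ij}=\varphi_{ij}-z_{ij}$. ∎

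Decisiveness cannot be dropped. Let $d_+$ and $d_-$ be the means of the positive and negative parts of $r_i-r_j$ in a study's table. The method $(d_+-2d_-)_+-(d_--2d_+)_+$ satisfies (U), (C) and (I), and abstains when the strata are divided. On $\varepsilon$-mild populations with $e^{3\varepsilon}<2$, it reports $i\to j$ only if $\mathbb E_m r_i>\mathbb E_m r_j$, so it produces no directed cycle.

### 5.3 Smooth Methods Share One Curl

Call a two-label method *symmetric* if exchanging the labels negates its estimate. Its *slope* $c$ is its derivative with respect to the log odds ratio at the uniform table with one stratum. Methods on the log odds scale have $c=1$, and the backdoor adjustment has $c=1/4$.

**Theorem 8.** *Let $\varphi$ be symmetric, satisfy (U) and (I), and be twice continuously differentiable on tables with positive cells. Fix a positive $m$ and functions $a_i,r_i$. On the population $(m,\varepsilon a,\varepsilon r)$, with indices taken modulo $\ell$, as $\varepsilon\to0$,*
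$$
\sum_{i=1}^{\ell}\varphi_{i,i+1}
=\frac{c\,\varepsilon^2}{2}\sum_{i=1}^{\ell}\Big(\operatorname{Cov}_m(r_i,a_{i+1})-\operatorname{Cov}_m(a_i,r_{i+1})\Big)+o(\varepsilon^2).
$$

The proof is in Appendix B. The method enters only through its unit of measurement $c$, so no choice of smooth weights reduces the leading term.

## 6 The Space of Backdoor Networks

For the backdoor adjustment we can describe all attainable networks, of any magnitude. Consider any design of two-label contexts, viewed as a graph. Each study computes
$$
\theta_t(i,j)=\sum_x\Pr(x\mid Y\in\{i,j\})\,\Pr(Y=i\mid x,t,Y\in\{i,j\}),
$$
so that $\theta_t(j,i)=1-\theta_t(i,j)$. Its treatment effect is $\tau(i,j)=\theta_1(i,j)-\theta_0(i,j)$.

**Theorem 9.** *Arrays $\theta_0,\theta_1$ with $\theta_t(j,i)=1-\theta_t(i,j)$ arise from a population if and only if there are positive numbers $\pi_{it}$ such that, with $\pi_i=\pi_{i0}+\pi_{i1}$,*
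$$
\pi_{it}<(\pi_i+\pi_j)\,\theta_t(i,j) \tag{6}
$$
*for both values of $t$ and both orientations of every edge.*

The system is linear in $\pi$, so the consistency of a network can be decided in polynomial time.

**Proof.** Given a population, put $\pi_{it}=\Pr(Y=i,T=t)$ and
$$
G_t(i,j)=(\pi_i+\pi_j)\theta_t(i,j)=\sum_x\Pr(x,Y\in\{i,j\})\,\frac{\Pr(x,t,i)}{\Pr(x,t,i)+\Pr(x,t,j)}.
$$
In each nonempty stratum the summand exceeds $\Pr(x,t,i)$, which proves (6).

Conversely, fix positive $\pi$, scaled to sum to one. Let $\mathcal K$ be the set of arrays $G$ arising from populations with these margins. It is convex, since populations can be mixed on disjoint sets of strata. The inequalities (6) describe the open box
$$
G_t(i,j)=\pi_{it}+v_t(i,j)\,(\pi_{i,1-t}+\pi_{j,1-t}),\qquad v_t(i,j)=1-v_t(j,i)\in(0,1). \tag{7}
$$
A convex set contains the interior of its closure. It therefore suffices to approximate each point of this box.

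Create one stratum for each pair $(i,t)$, and let $\sigma>0$ be small. In arm $1-t$ of this stratum, give label $i$ mass $\sigma$, and give each neighbor $j$ mass $\sigma\,v_{1-t}(j,i)/v_{1-t}(i,j)$. Give mass $\sigma$ to all other cells except the cell $(t,i)$. Give that cell the mass $\pi_{it}-O(\sigma)$ that makes the margins exactly $\pi$.

As $\sigma\to0$, the strata $(i,t)$, $(i,1-t)$ and $(j,1-t)$ contribute $\pi_{it}$, $v_t(i,j)\pi_{i,1-t}$ and $v_t(i,j)\pi_{j,1-t}$ to $G_t(i,j)$. All other contributions tend to zero. The limit is (7). ∎

**Corollary 10.** *Every array $\theta_1$ with entries in $(0,1)$ is attainable. Every antisymmetric array of effects with all $|\tau(i,j)|<1/2$ is attainable. No directed cycle has $\tau\ge1/2$ on every edge.*

**Proof.** For the first claim, take $\theta_0=1/2$, $\pi_i=1$ and $\pi_{i1}$ small. For the second, take $\pi_{it}=1/2$, $\theta_1=(1+\tau)/2$ and $\theta_0=(1-\tau)/2$. For the third, (6) gives $(\pi_i+\pi_j)\tau(i,j)<\pi_{i1}+\pi_{j0}$. Around a cycle, the right sides sum to $\sum_i\pi_i$, while the coefficients on the left sum to $2\sum_i\pi_i$. ∎

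The curl condition says that $\theta_1$ sums to at most $2$ around a triangle. It holds under the assumption of Mazaheri et al. (2025) that all contexts share one covariate distribution. Without that assumption, three correctly computed studies of one population can report $0.99$ on every edge.

## 7 Discussion

Whether adjusted conclusions can be made transitive is settled by the design of the studies. A shared control label suffices, provided that every study standardizes to it. Without an anchor, investigators must share more information or give up one of the two basic properties. Standardizing to weights fixed in advance gives up continuity, because a stratum keeps its weight however little data it contains.

Transitivity does not imply correctness. Mazaheri et al. (2025) show that an omitted label can reverse a population-level effect even when all strata of a context agree. Our results show that, without an anchor, adjusted studies cannot even be guaranteed to agree with one another.

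Theorems 1, 4 and 8 use only the joint distribution, so they also cover *omitted treatments*. Read the $n$ labels as competing treatments, $T$ as a binary outcome, and each context as a head-to-head observational study. When $X$ accounts for all confounding, unanimity is then a property of the true causal effects, namely the causal sure-thing principle (Pearl, 2009). Any method with our four properties can rank the treatments in an arbitrary tournament. A cycle among such studies is therefore not, by itself, evidence of hidden confounding or of an error in analysis.

Theorem 4 assumes that all studies use one invariant method, and its radius $\eta$ depends on that method. Theorem 1 needs neither a common method nor invariance. We do not know whether invariance can also be removed from Theorem 4.

## Appendix A: Proof of Lemma 6

We use the standard device of adding mean-zero terms to a product density. Write $z_j=B^{(j)}/A$. For every $j$,
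$$
\mathbb E_A[z_j\mid\beta]=\frac{1/2}{A(\beta)}=\bar z(\beta),
$$
so $\bar z(\beta)\in J$. Define
$$
g_j(\alpha,\beta,\xi_j)=\frac{K_{z_j(\alpha,\beta)}(\xi_j)}{K_{\bar z(\beta)}(\xi_j)}-1,
$$
and take the joint law
$$
A(\alpha,\beta)\,\Big(1+\sum_{j=2}^n g_j(\alpha,\beta,\xi_j)\Big)\prod_{j=2}^nK_{\bar z(\beta)}(\xi_j).
$$
It is continuous in the $B^{(j)}$, and it is positive because (3) gives $g_j\ge-1/n$.

For fixed $(\alpha,\beta)$, each $g_k$ has mean zero when $\xi_k\sim K_{\bar z(\beta)}$. Summing out every $\xi_k$ with $k\neq j$ therefore leaves $A\,(1+g_j)K_{\bar z}=A\,K_{z_j}$. This proves (i) and shows that the total mass is one.

Since $K_z$ is affine in $z$, each $g_j$ also has mean zero when $\alpha\sim A(\cdot\mid\beta)$, for fixed $\beta$ and $\xi_j$. Summing out $\alpha$ leaves $A(\beta)\prod_jK_{\bar z(\beta)}(\xi_j)$, which proves (ii). ∎

## Appendix B: Proof of Theorem 8

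Describe a two-label table by
$$
\tilde m\propto m\,e^{(a_1+a_2)/2},\qquad d=r_1-r_2,\qquad \rho=\frac{r_1+r_2}2,\qquad g=a_1-a_2,
$$
and write $\varphi=F(\tilde m;d,\rho,g)$. By (U) and continuity, $F=0$ when $d=0$. By symmetry, replacing $(d,g)$ with $(-d,-g)$ negates $F$.

In the Taylor expansion at $(d,\rho,g)=0$, every term must therefore contain $d$ and be odd in $(d,g)$. Hence
$$
F=L_{\tilde m}(d)+H_{\tilde m}(d,\rho)+o\big(\|(d,\rho,g)\|^2\big),
$$
locally uniformly in $\tilde m$, with $L$ linear and $H$ bilinear.

We identify these terms by a splitting argument in the style of Čencov (1982). If $\tilde m$ is uniform, both forms are invariant under permutations of the strata. So $L$ is a multiple of the mean, and merging all strata when $d$ is constant shows that the multiple is $c$. The matrix of $H$ has one diagonal value and one off-diagonal value, so $H$ is symmetric. By (I), both conclusions extend to rational $\tilde m$ by splitting the strata into equal parts. They extend to all positive $\tilde m$ by continuity of the derivatives.

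On the population $(m,\varepsilon a,\varepsilon r)$, the table for $\{i,j\}$ has
$$
\mathbb E_{\tilde m}f=\mathbb E_mf+\frac\varepsilon2\operatorname{Cov}_m(f,a_i+a_j)+O(\varepsilon^2).
$$
Using the symmetry of $H$, we obtain
$$
\varphi_{ij}=c\,\varepsilon\,\mathbb E_m(r_i-r_j)+\frac{c\,\varepsilon^2}{2}\operatorname{Cov}_m(r_i-r_j,\,a_i+a_j)+\frac{\varepsilon^2}{2}\big(H_m(r_i,r_i)-H_m(r_j,r_j)\big)+o(\varepsilon^2).
$$
Around a cycle, all terms that involve a single label cancel. The terms $\frac{c\varepsilon^2}{2}\big(\operatorname{Cov}_m(r_i,a_j)-\operatorname{Cov}_m(a_i,r_j)\big)$ remain, as claimed. ∎
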